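\documentclass[aps,pra,10pt,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Pf}{P_{\rm fast}}
\newcommand{\Pm}{P_{\max}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{Maximal advantage of finite over infinitesimal cycles\\
in Gibbs-mixing heat engines with convex control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how much power a heat engine can lose by being restricted to infinitesimal cycles.
We consider any finite-level working medium whose Hamiltonian is driven within a compact
convex set of commuting operators, and which relaxes towards the Gibbs states of $m$ baths
through mixing (relaxation-time) dissipators of fixed total rate $\Gamma$. If $W$ is the
work of the best ideal Otto cycle, infinitesimal cycles can deliver $\Gamma W/4$, and we
prove that no cycle delivers more than $(1-1/m)\Gamma W$. Finite cycles thus gain at most a
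factor $4(1-1/m)$, which is two for two baths and becomes four for a continuously tunable
temperature. These constants are optimal. With a single control field entering linearly
there is no gain, whereas with two fields we construct large engineered media that approach
the bound for any prescribed temperatures. For two baths, the cycle that asymptotically
doubles the power also approaches the Carnot efficiency.
\end{abstract}

\maketitle

\section{Introduction}

Imagine that we can act on a quantum system with a few external fields, and can decide at
each instant which heat bath it touches. If we settle for the best infinitesimal cycle, how
much power do we give up? Is there a limit to this loss that does not depend on the working
medium?

For a two-level system with a tunable gap nothing is lost. Using Pontryagin's principle,
Cavina, Mari, Carlini and Giovannetti \cite{Cavina2018} found that the maximum power is
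reached by an Otto cycle of vanishing duration. Erdman {\it et al.} \cite{Erdman2019}
extended this conclusion to arbitrary gap-dependent rates (see also \cite{Feldmann2000}).
For larger media, optimal protocols have been derived in linear response \cite{Bauer2016},
at low dissipation \cite{Abiuso2020}, for a single scaling parameter with a small range
\cite{Ye2022}, and in the fast-driving limit \cite{Cavina2021}. The last work, which is the
closest to ours, finds the best protocol {\it among the fast ones} under arbitrary
constraints, and points to evidence that fast driving may be optimal altogether. To our
knowledge the worst-case gap between fast and unrestricted driving has not been studied.
Here we determine it exactly for the dissipator of Ref.~\cite{Cavina2018} and convex
constraints on the energies.

We consider a $d$-level system with Hamiltonian $\hat H_E=\sum_iE_i|i\rangle\langle i|$,
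where the vector of energies $E(t)$ can be moved freely in a compact convex set
$\cE\subset\mathbb R^d$. The typical example is $\hat H_0-\sum_ju_j(t)\hat X_j$, with
commuting operators and each field $u_j$ confined to a bounded interval. There are $m\ge2$
baths of temperatures $0<T_1<\dots<T_m$ (we set $\hbar=k_B=1$), and the state obeys
\begin{equation}\label{dyn}
\frac{d\hat\rho}{dt}=-i[\hat H,\hat\rho]+\sum_{b=1}^m\gamma_b(t)
\left(\frac{e^{-\hat H/T_b}}{\Tr\,e^{-\hat H/T_b}}-\hat\rho\right),
\qquad \gamma_b\ge0,\quad\sum_b\gamma_b=\Gamma .
\end{equation}
The vector $p$ of populations then satisfies $\dot p=\sum_b\gamma_b[\eta_b(E)-p]$, where
$\eta_b(E)$ is the Gibbs distribution at temperature $T_b$. A {\it cycle} is any measurable
$\tau$-periodic choice of $E(t)$ and $\gamma_b(t)$. Quenches are allowed and, as in
Ref.~\cite{Cavina2018}, switching the couplings is free. The power is the net heat absorbed
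per unit time along the unique periodic solution,
\begin{equation}\label{power}
P:=\frac1\tau\int_0^\tau\Tr\Big[\hat H\frac{d\hat\rho}{dt}\Big]dt
=\frac1\tau\int_0^\tau E\cdot\dot p\;dt .
\end{equation}
We call $\Pm$ the supremum of $P$ over all cycles, and $\Pf$ the limit for $\tau\to0$ of
the supremum over cycles of period $\tau$.

In the first part of the paper we compare both quantities with the work of an ideal Otto
cycle and show that, in this model,
\begin{equation}\label{main}
\Pm\le4\Big(1-\frac1m\Big)\Pf .
\end{equation}
We then identify two situations in which finite cycles gain nothing. Finally we show that
the constant in (\ref{main}) cannot be lowered, for any $m$ and any temperatures, even if
only two control fields are available. In particular fast driving is not always optimal,
although no coherence is involved.

\section{Infinitesimal cycles and the Otto work}

Let us call {\it setting} a pair $\zeta=(b,E)$ formed by a bath and an allowed spectrum. An
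ideal Otto cycle alternates complete thermalizations in two settings, and yields the work
\begin{equation}\label{otto}
\Omega(\zeta,\zeta'):=(E-E')\cdot[\eta_b(E)-\eta_{b'}(E')] .
\end{equation}
Its maximum $W:=\max_{\zeta,\zeta'}\Omega\ge0$ is an equilibrium property of the medium.
Since $\eta_b$ is the gradient of the concave free energy
$F_b(E):=-T_b\ln\sum_ie^{-E_i/T_b}$, we have
\begin{equation}\label{same}
\Omega(\zeta,\zeta')\le0\qquad\text{if } b=b' .
\end{equation}

To a cycle we associate the probability measures
$\mu_t:=\Gamma^{-1}\sum_b\gamma_b(t)\,\delta_{(b,E(t))}$ and their time average $\mu$.
Averaging the equation of motion shows that the mean of $p(t)$ is
$\bar p=\int\eta_b(E)\,d\mu$, and $p(t)=\bar p+O(\Gamma\tau)$. Hence, uniformly in the
protocol,
\[
P=\Gamma\int E\cdot[\eta_b(E)-\bar p]\,d\mu+O(\tau)=\frac\Gamma2\,\Omega(\mu,\mu)+O(\tau),
\]
where $\Omega(\mu,\mu'):=\iint\Omega\,d\mu\,d\mu'$. Finitely supported measures are weakly
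dense, and each is produced by a piecewise constant cycle of any given period. Therefore
\begin{equation}\label{fast}
\Pf=\frac\Gamma2\sup_\mu\Omega(\mu,\mu)\ \ge\ \frac{\Gamma W}4 ,
\end{equation}
where the supremum may be restricted to finitely supported measures. The inequality follows
by giving weight $1/2$ to each setting of the best Otto cycle. For two baths it is an
equality: if $\lambda$ is the weight of the hot bath, Eq.~(\ref{same}) gives
$\Omega(\mu,\mu)\le2\lambda(1-\lambda)W\le W/2$.

These facts are special cases of the analysis in Ref.~\cite{Cavina2021}. They account for
the value $0.0696\,\Gamma T_2$ found in Ref.~\cite{Cavina2018} for a two-level system with
$T_1\to0$, where $W=\max_uu/(1+e^{u/T_2})\approx0.2785\,T_2$. Our question is how far a
finite cycle can push the factor $1/4$.

\section{Upper bound on the power}

We fix a reference bath $a$ and introduce the function of the state
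\begin{equation}\label{V}
V_a(p):=\max_{E\in\cE}\,[F_a(E)-E\cdot p] .
\end{equation}
A maximizer $E^*$ is an allowed spectrum whose Gibbs state at temperature $T_a$ is closest
to $p$ in relative entropy. This projection appears in the single-bath second law of
Wilming, Gallego and Eisert \cite{Wilming2016} (see also \cite{Kolchinsky2021}). Here $V_a$
serves as a storage function in the sense of control theory \cite{Willems1972}.

Because $\cE$ is convex, the maximizer satisfies
\begin{equation}\label{foc}
(E-E^*)\cdot[\eta_a(E^*)-p]\le0\qquad\text{for all }E\in\cE .
\end{equation}
Along any trajectory $p(t)$ and $V_a(p(t))$ are Lipschitz, hence differentiable at almost
every $t$. Fix such a $t$ and a corresponding $E^*$. The function
$s\mapsto V_a(p(s))-F_a(E^*)+E^*\cdot p(s)$ is non-negative and vanishes at $s=t$, so that
$dV_a/dt=-E^*\cdot\dot p$. Using first (\ref{foc}) and then (\ref{same}) we get
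\begin{equation}\label{key}
E\cdot\dot p+\frac{dV_a}{dt}=\sum_b\gamma_b\,(E-E^*)\cdot[\eta_b(E)-p]
\le\sum_b\gamma_b\,\Omega\big((b,E),(a,E^*)\big)\le W\sum_{b\ne a}\gamma_b .
\end{equation}
In the language of Ref.~\cite{Cavina2018}, the left-hand side is minus the pseudo
Hamiltonian evaluated on the trial costate $\hat\pi=\hat H_{E^*}$. Unlike Pontryagin's
conditions, the inequality holds on every trajectory, optimal or not.

Over a period the term $dV_a/dt$ integrates to zero. We are free to choose as reference the
bath with the largest $\int_0^\tau\gamma_a\,dt$, which is at least $\Gamma\tau/m$. Together
with (\ref{fast}) this proves our first result, which contains Eq.~(\ref{main}).

\medskip\noindent{\bf Result 1.} {\it For the dynamics (\ref{dyn}), with commuting
Hamiltonians ranging in a compact convex set and in any finite dimension,}
\begin{equation}\label{bound}
\frac{\Gamma W}{4}\le\Pf\le\Pm\le\Big(1-\frac1m\Big)\Gamma W .
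\end{equation}

Suppose instead that the bath temperature can be tuned freely in an interval $[T_c,T_h]$
with $0<T_c<T_h$, so that settings are pairs $(T,E)$. The same argument, with any reference
temperature, gives
\begin{equation}\label{cont}
\Pm\le\Gamma W\le4\Pf .
\end{equation}
If the levels do not cross, i.e.\ $E_1\le\dots\le E_d$ throughout $\cE$, the last
inequality in (\ref{bound}) also holds when the eigenbasis of $\hat H$ in Eq.~(\ref{dyn})
is rotated arbitrarily in time (see Appendix~\ref{app:aux}).

Convexity cannot be dropped. Take a three-level system with only three allowed spectra,
$E^{(1)}=(0,1,5)$, $E^{(2)}=(0.1,0.1,0)$ and $E^{(3)}=(0,5,0.1)$, and let $T_2=1$ and
$T_1\to0$. Direct evaluation gives $\Omega<-0.08$ for the six pairs of settings that differ
in both bath and spectrum. Yet thermalizing in turn at $(2,E^{(1)})$, $(1,E^{(2)})$ and
$(1,E^{(3)})$ yields a work of about $0.093$. For small $T_1>0$ we thus have $W=\Pf=0$ and
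$\Pm>0$.

\section{The single-field and time-symmetric cases}

Let $\hat H=\hat H_0-u\hat X$, with commuting operators and $u\in[u_-,u_+]$. The mean value
$x$ of $\hat X$ obeys the closed equation $\dot x=\sum_b\gamma_b[y_b(u)-x]$, where $y_b(u)$
is the equilibrium value, and the work per cycle is $-\oint u\,dx$. The problem is
one-dimensional, and the two-level conclusion of Refs.~\cite{Cavina2018,Erdman2019} carries
over as follows. Write $(u,y)$ and $(u',y')$ for the field and equilibrium value in two
settings, so that $\Omega=(u-u')(y'-y)$. If $y<x<y'$, then
\[
u-u'\le\frac W{y'-y}\le\frac W{4(x-y)}+\frac W{4(y'-x)} .
\]
Hence the bounded non-decreasing function
\[
\tilde u(x):=\max\Big\{u_-,\ \sup_{(u,y):\,y<x}\Big[u-\frac W{4(x-y)}\Big]\Big\}
\]
satisfies $[u-\tilde u(x)](x-y)\le W/4$ for every setting and every $x$. Since
$\oint\tilde u(x)\,dx=0$, we conclude that for a single field and any number of baths
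\begin{equation}\label{one}
\Pm=\Pf=\Gamma W/4 .
\end{equation}

With several fields, a cycle can only gain by having an orientation. If $P_{\rm rev}$ is
the power obtained by running the same controls backwards, then (see
Appendix~\ref{app:aux})
\begin{equation}\label{rev}
P+P_{\rm rev}\le2\Pf .
\end{equation}
A protocol that coincides with its time reverse up to a shift, such as a two-stroke cycle
of any duration, therefore never exceeds $\Pf$.

\section{Saturating the bound with two control fields}

Two fields leave room for oriented loops, and this is enough to reach the full constant in
(\ref{main}).

\medskip\noindent{\bf Result 2.} {\it Fix $m\ge2$, temperatures $0<T_1<\dots<T_m$ and
$\delta>0$. There is a finite-level system with $\hat H=\hat H_0-u_1\hat X_1-u_2\hat X_2$,
where the operators commute and $(u_1,u_2)$ ranges in a closed disc, for which $W>0$ and,
under the dynamics (\ref{dyn}),}
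\begin{equation}\label{sharp}
\Pf\le\Big(\frac14+\delta\Big)\Gamma W,\qquad P\ge\Big(1-\frac1m-\delta\Big)\Gamma W .
\end{equation}
{\it Here $P$ is the power of a cycle made of $2m$ strokes with constant controls. The
inequalities (\ref{sharp}) also hold if $W$ and $\Pf$ are computed allowing all
temperatures in $[T_1,T_m]$. For $m=2$ the efficiency of the cycle is at least
$1-T_1/T_2-\delta$.}
\medskip

It follows that the supremum of $\Pm/\Pf$ over the media of our model with $W>0$ is exactly
$4(1-1/m)$. Taking $m$ large, with $T_1=T_c$ and $T_m=T_h$, shows that the constant $4$ in
(\ref{cont}) is optimal as well.

The proof is given in Appendices~\ref{app:poly}--\ref{app:cycle}, and here we describe the
mechanism. The medium has a two-component order parameter $x$, conjugate to the fields,
which takes values in a regular polygon with $2m$ edges. The edges are assigned to the
baths in rotation. We measure energies in units of a large size parameter, and call
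$f_b(x)$ the free energy at temperature $T_b$.

Along each edge the free energy of the assigned bath is affine, as it is when two phases
coexist. At a suitable constant field, $x$ therefore relaxes along the edge with little
dissipation, and its distance $\ell$ from the end vertex decays as $e^{-\Gamma t}$. The
free energies of all the other baths contain an additional term $-\ln\ell$, cut off at
$\ell\sim e^{-L}$ with $L\gg1$. The difference between the free energies thus grows at the
constant rate $\Gamma$ for a time $L/\Gamma$. Going around the polygon converts these
differences into a work of about $(1-1/m)L$ per stroke.

An Otto cycle cannot collect this gain. If it uses the assigned bath at distance $\ell'$
and another bath at distance $\ell$, it probes the logarithm only through its tangent, and
yields $1-\ell'/\ell\le1$. This is the familiar bound on the slope of a logarithmic barrier
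\cite{Nesterov1994}. The main task is to extend the free energies convexly to the whole
polygon without creating better Otto cycles, while keeping the fields small enough that
turning a corner takes a time negligible compared with $L/\Gamma$.

\section{Conclusions}

For Gibbs-mixing dissipators and compact convex sets of commuting Hamiltonians we have
found the exact worst-case price of infinitesimal cycles. With two baths, the static
maximization that defines $W$ locates the maximum power between $\Gamma W/4$ and
$\Gamma W/2$, and supplies a protocol that achieves at least half of it. The lower value is
exact for one linear control field, and the upper value is approached with two.

Large engineered media were already known to approach the Carnot efficiency at maximum
power \cite{Allahverdyan2013,Abiuso2020,Cavina2021}. In our example this happens at nearly
twice the power of every infinitesimal cycle. The example needs a very large dimension, and
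fields of order $L^4e^L$ for a relative distance $O(\ln L/L)$ from the bound. We have not
determined the best constant at fixed $d$, and we make no claim about other dissipators.

\appendix

\section{Rotating Hamiltonians and time reversal}\label{app:aux}

Assume that every $E\in\cE$ is non-decreasing, and let $\hat H(t)$ be any measurable
Hamiltonian with ordered spectrum $E(t)\in\cE$. Let $V_a(\hat\rho)$ be the maximum of
$F_a(E)-\Tr[\hat H\hat\rho]$ over all Hamiltonians with spectrum in $\cE$. By the
rearrangement inequality for eigenvalues it equals (\ref{V}), with $p$ the eigenvalues of
$\hat\rho$ in decreasing order. It is attained at an operator $\hat H^*$ that commutes with
$\hat\rho$ and whose spectrum $E^*$ obeys (\ref{foc}). As before,
$dV_a/dt=-\Tr[\hat H^*d\hat\rho/dt]$ almost everywhere. The commutator in (\ref{dyn}) has
zero trace against both $\hat H$ and $\hat H^*$. Calling $\hat\eta_b$ the Gibbs state of
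$\hat H$, we thus have
\[
\Tr\Big[\hat H\frac{d\hat\rho}{dt}\Big]+\frac{dV_a}{dt}
=\sum_b\gamma_b\Tr[(\hat H-\hat H^*)(\hat\eta_b-\hat\rho)]
\le\sum_b\gamma_b(E-E^*)\cdot[\eta_b(E)-p],
\]
because $\Tr[\hat H\hat\rho]\ge E\cdot p$ and
$\Tr[\hat H^*\hat\eta_b]\ge E^*\cdot\eta_b(E)$, again by rearrangement. The rest of
(\ref{key}) is unchanged.

To prove (\ref{rev}) we return to commuting Hamiltonians and set
$\bar\eta(t):=\int\eta_b(E)\,d\mu_t$. The periodic solution is
$p(t)=\Gamma\int_0^\infty e^{-\Gamma s}\bar\eta(t-s)\,ds$. Denoting the average over a
period by $\langle\cdots\rangle_t$, we obtain
\[
P=\Gamma^2\int_0^\infty e^{-\Gamma s}
\big\langle E(t)\cdot[\bar\eta(t)-\bar\eta(t-s)]\big\rangle_t\,ds ,
\]
and the same expression with $t+s$ in place of $t-s$ for $P_{\rm rev}$. Hence
\[
P+P_{\rm rev}=\Gamma^2\int_0^\infty e^{-\Gamma s}R(s)\,ds,\qquad
R(s):=\langle\Omega(\mu_t,\mu_{t-s})\rangle_t .
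\]
By (\ref{fast}), the average $\mu$ of $\mu_t$ over any time window of length $w$ obeys
$\Omega(\mu,\mu)\le2\Pf/\Gamma$. Averaging over the position of the window gives
$\int_0^w(w-s)R(s)\,ds\le w^2\Pf/\Gamma$. Multiplying by $\Gamma^4e^{-\Gamma w}$ and
integrating over $w>0$ yields (\ref{rev}).

\section{Free energies on a polygon}\label{app:poly}

Let $\alpha:=1-1/m$, and let $K\subset\mathbb R^2$ be a fixed regular polygon with vertices
$v_k$, $k\in\mathbb Z_{2m}$. Edge $k$ joins $v_{k-1}$ to $v_k$ and is assigned to the bath
$b(k)\equiv k\pmod m$. Let $\ell_k$ be the affine function that vanishes on edge $k$ and
equals $1$ at the neighbouring vertices $v_{k-2}$ and $v_{k+1}$. It is non-negative on $K$,
and at least $1$ at every vertex not on edge $k$.

In what follows $L$ is sufficiently large. The constants $C$, and those implied by
$O(\cdot)$, depend only on $m$ unless stated otherwise. We define
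\begin{equation}
\epsilon:=e^{-L},\qquad N:=L^4e^L,\qquad a_k:=\epsilon+(1-\epsilon)\ell_k,\qquad
\xi_k:=-\frac{\ln a_k}L\in[-1,1],
\end{equation}
and the thin strips $S_k:=\{x\in K:\ell_k(x)\le\epsilon/L\}$. For two points $x,x'\in K$ we
write $r_j:=a_j(x')/a_j(x)$.

Let $I_{b,k}$ be $0$ if $b=b(k)$ and $1$ otherwise. Let $c_{b,k}\in[0,1)$ be the fractional
part of $(b-k-1)/m$, so that
\begin{equation}\label{Delta}
\Delta_{b,k}:=c_{b,k}-c_{b,k-1}=\alpha-I_{b,k} .
\end{equation}
For each bath we introduce one function for each edge and one for the bulk,
\begin{align}
g_{b,k}&:=-Lc_{b,k-1}-\alpha L(1-\ell_{k+1})-I_{b,k}\ln a_{k+1}-N\ell_k,\label{gk}\\
g_{b,*}&:=-\omega_b-L^2\sum_j(1-\xi_j),\label{gstar}
\end{align}
where
\begin{equation}\label{omega}
\omega_b:=L\sum_j\xi_j^2\big(c_{b,j-1}+\Delta_{b,j}\xi_{j+1}-c_{b,j}\xi_{j+1}^2\big).
\end{equation}
All these functions are smooth in a neighbourhood of $K$. The free energies are
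\begin{equation}\label{f}
f_b:=\max\{g_{b,*},\,g_{b,1},\dots,g_{b,2m}\} .
\end{equation}
We need four properties.

\medskip\noindent{\it i) The function $g_{b,*}+\frac L2\sum_j\ln a_j$ is convex on $K$, and
$|\omega_b(x')-\omega_b(x)|\le C\sum_j|\ln r_j|$.}

Write $\omega_b=L\,G(\xi)$, where the polynomial $G$ has first and second derivatives
bounded by $C$ on $[-1,1]^{2m}$. The second claim follows from the mean value theorem,
since $L|\xi_j(x')-\xi_j(x)|=|\ln r_j|$. For a direction $h$ let
$h_j:=h\cdot\nabla a_j/a_j$. The second derivative of $-\ln a_j$ along $h$ is $h_j^2$, and
that of $\omega_b$ is
\[
\sum_j(\partial_jG)\,h_j^2+\frac1L\sum_{i,j}(\partial_i\partial_jG)\,h_ih_j\le C\sum_jh_j^2 .
\]
Up to a constant, the function in the first claim is $-\omega_b-\frac L2\sum_j\ln a_j$,
which is therefore convex for $L\ge2C$. In particular every function in the maximum
(\ref{f}) is convex, and so is $f_b$.

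\medskip\noindent{\it ii) On $K$ we have $|f_b|\le CL^2$, and outside $S_k$ we have
$g_{b,k}\le f_b-L^3/2$.}

Indeed $|g_{b,*}|\le CL^2$ and $g_{b,k}\le CL-N\ell_k$, while $N\ell_k>L^3$ outside $S_k$.

\medskip\noindent{\it iii) At the vertices, $f_b(v_k)=g_{b,k}(v_k)=-Lc_{b,k}$.}

Substitution in (\ref{gk}), together with (\ref{Delta}), gives
$g_{b,k}(v_k)=g_{b,k+1}(v_k)=-Lc_{b,k}$. The other edge functions are excluded by
{\it ii)}. Some $\xi_j$ is non-positive at $v_k$, so that $g_{b,*}(v_k)\le CL-L^2$ is
smaller as well.

\medskip\noindent{\it iv) Uniformly on $K$, $f_b-f_{b'}=\omega_{b'}-\omega_b+O(1/L)$.}

We first evaluate (\ref{omega}) on $S_k$, where $\xi_k=1+O(L^{-2})$.
For $j\notin\{k-1,k,k+1\}$ we have $\ell_j\ge1/2$ on $S_k$. Hence $\xi_j=O(1/L)$, and the
$j$th term, including the prefactor $L$, is $O(1/L)$. The term $j=k-1$ is $O(1/L)$ too,
because its bracket vanishes at $\xi_k=1$. The term $j=k$ equals
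\[
L\big(c_{b,k-1}+\Delta_{b,k}\xi_{k+1}-c_{b,k}\xi_{k+1}^2\big)+O(1/L).
\]
The term $j=k+1$ equals $Lc_{b,k}\xi_{k+1}^2+O(\xi_{k+1}^2|\ln a_{k+2}|)$. The affine
function $\ell_{k+2}-1$ vanishes at $v_k$, so it is a linear combination of $\ell_k$ and
$\ell_{k+1}$, both of which are at most $2a_{k+1}$ on $S_k$. As $a_{k+2}\ge1/2$ there, we
get $|\ln a_{k+2}|\le Ca_{k+1}$. The last error is then at most
$Ca_{k+1}(\ln a_{k+1})^2/L^2=O(L^{-2})$. Summing the terms,
\[
\omega_b=L(c_{b,k-1}+\Delta_{b,k}\xi_{k+1})+O(1/L)\qquad\text{on }S_k ,
\]
and by (\ref{Delta}) and (\ref{gk})
\[
g_{b,k}+\omega_b=-\alpha L(1-\ell_{k+1}-\xi_{k+1})-N\ell_k+O(1/L)\qquad\text{on }S_k .
\]
Up to the error term this does not depend on $b$, and neither does $g_{b,*}+\omega_b$. By
{\it ii)}, at a point $x$ only $g_{b,*}$ and the $g_{b,k}$ with $x\in S_k$ can attain the
maximum (\ref{f}). Thus $f_b+\omega_b$ is independent of $b$ up to $O(1/L)$, as claimed.

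\section{Estimate of the Otto work}\label{app:otto}

We call a triple $(b,i,x)$, with $i\in\{*,1,\dots,2m\}$ and $x\in K$, {\it active} if
$g_{b,i}(x)=f_b(x)$. Its {\it field} is $u:=\nabla g_{b,i}(x)$. We call it {\it flat} if
$i$ is an edge and $b=b(i)$. We claim that any two active triples $(b,i,x)$ and
$(b',i',x')$ satisfy
\begin{equation}\label{pair}
(u-u')\cdot(x'-x)\le\frac CL+
\begin{cases}1&\text{if exactly one of them is flat},\\0&\text{otherwise}.\end{cases}
\end{equation}
Set $D:=f_b(x')-f_b(x)-u\cdot(x'-x)$, and define $D'$ by exchanging the two triples. Then
\begin{equation}\label{D}
D=\big[f_b(x')-g_{b,i}(x')\big]+\big[g_{b,i}(x')-g_{b,i}(x)-u\cdot(x'-x)\big]
\end{equation}
is a sum of two non-negative terms, and likewise $D'$. Using {\it iv)} and {\it i)} we find
\begin{align}
(u-u')\cdot(x'-x)&=(f_b-f_{b'})(x')-(f_b-f_{b'})(x)-D-D'\nonumber\\
&\le C\sum_j|\ln r_j|+\frac CL-D-D' .\label{breg}
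\end{align}
There are three cases.

{\it One of the indices is $*$.} By symmetry let $i=*$. By {\it i)}, the second bracket in
(\ref{D}) is at least $\frac L2\sum_j(r_j-1-\ln r_j)$. Since
$e^z-1-z\ge\frac13\min\{z^2,|z|\}$, we have $C|z|-\frac L2(e^z-1-z)\le3C^2/(2L)$ for all
real $z$ when $L\ge6C$. Taking $z=\ln r_j$, we see that (\ref{breg}) is at most $O(1/L)$.

{\it The indices are distinct edges $k\ne k'$.} By {\it ii)}, $x\in S_k$ and
$x'\in S_{k'}$. If $x'\notin S_k$, the first bracket in (\ref{D}) is at least $L^3/2$, and
(\ref{breg}) is negative because $|\ln r_j|\le2L$. The same holds if $x\notin S_{k'}$.
Otherwise both points lie in $S_k\cap S_{k'}$. The two edges are then adjacent, and this
intersection has diameter $O(\epsilon/L)$. As $a_j\ge\epsilon$, all the $\ln r_j$ are
$O(1/L)$, and again (\ref{breg}) is at most $O(1/L)$.

{\it The indices are the same edge $k$.} Directly from (\ref{gk}), with $r:=r_{k+1}>0$,
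\[
(u-u')\cdot(x'-x)=I_{b,k}(1-r)+I_{b',k}(1-1/r).
\]
This is non-positive if $I_{b,k}=I_{b',k}$ and less than $1$ otherwise. The proof of
(\ref{pair}) is complete.

\medskip
For $T\in[T_1,T_m]$ let $f_T$ be the piecewise linear interpolation in $T$ of the functions
$f_b$, which is convex in $x$. We call $(u,x)$ an {\it equilibrium pair} if $x$ minimizes
$f_T(x)-u\cdot x$ over $K$ for some $T$. The optimality condition for convex functions
\cite{Rockafellar1970} then states that $u$ is a convex combination of the fields of
triples active at $x$, plus a vector $u^\perp$ such that $u^\perp\cdot(x'-x)\le0$ for all
$x'\in K$. Choose one such decomposition, and let $\lambda\in[0,1]$ be the total weight of
the flat triples in it. The vectors $u^\perp$ can only lower $(u-u')\cdot(x'-x)$, so
averaging (\ref{pair}) gives, for any two equilibrium pairs,
\begin{equation}\label{eqpair}
(u-u')\cdot(x'-x)\le\lambda(1-\lambda')+\lambda'(1-\lambda)+\frac CL\le1+\frac CL .
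\end{equation}
If $\mu$ is a finitely supported probability measure on equilibrium pairs and
$\bar\lambda$ is the mean of $\lambda$, the first inequality yields
\begin{equation}\label{eqmu}
\iint(u-u')\cdot(x'-x)\,d\mu\,d\mu\le2\bar\lambda(1-\bar\lambda)+\frac CL
\le\frac12+\frac CL .
\end{equation}

\section{Realization with finitely many levels}\label{app:real}

In this appendix $L$ and a closed disc $U$ of fields are fixed. The symbol $o(1)$ refers to
the limit of a large size parameter $\nu$, and is uniform in $u\in U$ and $T\in[T_1,T_m]$.
For $j=1,\dots,m-1$ we define entropies and energies on $K$ by
\begin{equation}\label{se}
s_j:=\frac{f_j-f_{j+1}}{T_{j+1}-T_j}+A(T_j+T_{j+1}),\qquad e_j:=f_j-AT_j^2+T_js_j ,
\end{equation}
with the constant $A$ so large that $0<s_1<\dots<s_{m-1}$ everywhere. The line
$T\mapsto e_j-Ts_j$ takes the value $f_b-AT_b^2$ at $T=T_b$ for both $b=j$ and $b=j+1$.
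The slopes decrease with $j$, so the interpolation of these values is concave in $T$ and
\begin{equation}\label{env}
\min_j\,[e_j(x)-Ts_j(x)]=f_T(x)-A\kappa(T),
\end{equation}
where $\kappa$ interpolates the numbers $T_b^2$ and does not depend on $x$.

Let $K_\nu\subset K$ be a $1/\nu$-net with $O(\nu^2)$ points. The medium has one level for
each $j$ and each $x\in K_\nu$, with
\begin{equation}\label{levels}
\text{energy}\quad\nu\,[e_j(x)-u\cdot x],\qquad
\text{degeneracy}\quad\lceil\exp(\nu s_j(x))\rceil .
\end{equation}
Thus $\hat H=\nu(\hat e-u\cdot\hat x)$ has the form required in Result 2. If $y_T(u)$ is
the Gibbs average of $\hat x$, the work (\ref{otto}) becomes
$\Omega=\nu\,(u-u')\cdot[y_{T'}(u')-y_T(u)]$.

Put $\Phi(j,x):=e_j(x)-Ts_j(x)-u\cdot x$. The Boltzmann weight of a level, degeneracy
included, lies between $\exp(-\nu\Phi/T)$ and twice this value. The Gibbs probability that
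$\Phi$ exceeds its minimum over the levels by more than $\nu^{-1/2}$ is therefore
$O(\nu^2\exp(-\sqrt\nu/T_m))$. Since $\Phi$ is bounded and uniformly continuous, its Gibbs
average is within $o(1)$ of its minimum over all $j$ and all $x\in K$. By (\ref{env}) and
Jensen's inequality, $y=y_T(u)$ satisfies
\begin{equation}\label{almost}
f_T(y)-u\cdot y\le\min_{x\in K}\,[f_T(x)-u\cdot x]+o(1).
\end{equation}
Every limit point of such pairs $(u,y)$ as $\nu\to\infty$ is hence an equilibrium pair. By
compactness, each $(u,y_T(u))$ lies within $o(1)$ of an equilibrium pair with field in $U$.
We replace each setting by such a pair and use (\ref{eqpair}), (\ref{eqmu}) and
(\ref{fast}) to obtain
\begin{equation}\label{Wnu}
\frac W\nu\le1+\frac CL+o(1),\qquad\frac{\Pf}{\Gamma\nu}\le\frac14+\frac CL+o(1).
\end{equation}
These bounds hold whether we allow all temperatures in $[T_1,T_m]$ or only the $m$ given
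ones.

\section{Power and efficiency of the finite cycle}\label{app:cycle}

In stroke $k$ the system is coupled to bath $b(k)$ alone for a time $\Gamma^{-1}\ln N$, at
the constant field
\begin{equation}\label{uk}
u^{(k)}:=(\alpha L-1)\nabla\ell_{k+1}-(N+1)\nabla\ell_k .
\end{equation}
We take for $U$ a disc containing these $2m$ fields. By (\ref{gk}),
\[
f_{b(k)}(x)-u^{(k)}\cdot x\ \ge\ g_{b(k),k}(x)-u^{(k)}\cdot x
=\ell_k(x)+\ell_{k+1}(x)+\text{const},
\]
with equality at $v_k$ by {\it iii)}. Hence $v_k$ is the only minimizer. By
Appendix~\ref{app:real}, the Gibbs distribution of $\hat x$ in stroke $k$ concentrates at
$v_k$ as $\nu\to\infty$.

Each stroke reduces the deviation of the state from its Gibbs state by a factor $N$. For
$\nu$ large enough at given $L$, the mean of $\hat x$ at the end of stroke $k$ is therefore
$x_k=v_k+O(1/N)$. Since $|u^{(k)}|=O(N)$ and $-u^{(k)}\cdot(v_k-v_{k-1})=\alpha L-1$, we
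get
\begin{equation}\label{stroke}
-u^{(k)}\cdot(x_k-x_{k-1})=\alpha L+O(1).
\end{equation}
The term $\nu\hat e$ of the Hamiltonian does not contribute to (\ref{power}) over a period,
so that
\begin{equation}\label{Pnu}
\frac P{\Gamma\nu}=\frac{\alpha L+O(1)}{L+4\ln L}=\alpha+O\Big(\frac{\ln L}L\Big).
\end{equation}
Result 1 now gives $W/\nu\ge P/(\alpha\Gamma\nu)\ge1-O(\ln L/L)$, and allowing more
temperatures can only increase $W$. Combining this with (\ref{Wnu}) and (\ref{Pnu}), and
choosing first $L$ and then $\nu$ large, we obtain (\ref{sharp}).

Finally let $m=2$, so that $\alpha=1/2$, and allow the constants to depend on the
temperatures. By {\it ii)} the function $e_1$ varies by $O(L^2)$ over $K$. For large $\nu$
the mean of $\hat e$ at the end of stroke $k$ is thus $e_1(v_k)+O(1)$. Consider a stroke
with the hot bath, $b(k)=2$. By {\it iii)} and (\ref{Delta}), between $v_{k-1}$ and $v_k$
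the function $f_2$ decreases by $L/2$ and $f_1$ increases by $L/2$. Hence $s_1$ increases
by $L/(T_2-T_1)$, and $e_1=f_2-AT_2^2+T_2s_1$ increases by $T_2L/(T_2-T_1)-L/2$. Adding
(\ref{stroke}), the heat absorbed in the stroke is $\nu[T_2L/(T_2-T_1)+O(1)]$. There are
two hot strokes, and the work per cycle is $\nu[2L+O(1)]$. The efficiency is therefore
$1-T_1/T_2+O(1/L)$, which completes the proof of Result 2.

\end{document}
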